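\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}

\begin{document}
\title{On the consistency of cross-validation for the effect lags in the functional linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the usual way of estimating effect lags, choosing the time window with the smallest cross-validated prediction error, is consistent for ridge fits with fully observed Gaussian predictors of the standard covariance types. This holds even for analytic predictors, for which all windows, including those disjoint from the true one, have the same population prediction error. For these predictors we derive the exact asymptotic cross-validation score of every wrong window. It depends on the coefficient function only through the lags, and consistency follows from an extremal property of the equilibrium measure. For predictors analytic in a strip, the coefficient may be any square-integrable function. We also treat predictors of finite smoothness and several independent predictors of different types, and we show that identifiability alone does not imply consistency.
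\end{abstract}

\section{Introduction}
Many outcomes react to an exposure only after a delay, and stop reacting after a further delay. The growth of a tree reflects the weather of a past season, and a patient's symptoms reflect the air quality of recent days. The two delays, called effect lags, are often the main quantities of scientific interest. They are commonly found by fitting a regression on each of several candidate windows and keeping the window that predicts best. We ask whether this is the window in which the exposure acts.

In the lag functional linear model, a response $Y$ and a predictor $X$ are related by
$$Y(t)=\int_{\delta_1}^{\delta_2}\beta(s,t)X(t-s)\,ds+e(t).$$
Models of this kind were developed by Malfait and Ramsay (2003), Harezlak et al. (2007), Kim et al. (2011) and Pomann et al. (2016). Window searches are also routine in ecology (van de Pol et al. 2016). Liu et al. (2019) fit the model by ridge regression and choose both lags by cross-validation on a grid. Their theory takes the lags as known, and the search is supported by simulation.

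The existing theory for unknown lags concerns other procedures. Hall and Hooker (2016) show that the window is identifiable when the covariance operator is injective, and estimate one endpoint by penalizing it. Guan et al. (2018) and Xun and Cao (2019) use a nested group bridge penalty. The consistency theorem of Guan et al. (2018) assumes a smooth coefficient and a bounded condition number for the empirical covariance in a growing spline basis, so it does not address ill-posed designs.

There are two reasons to doubt that plain cross-validation works. First, with a fixed number of folds it overfits in parametric models (see Shao 1993), although it can be consistent for comparing nonparametric procedures whose risks are separated (Yang 2007). Second, an analytic trajectory is determined by its values on any interval. Every window then carries all the information in $X$, and the smallest attainable prediction error does not depend on the window at all.

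Our contribution is to show that cross-validation finds the lags nevertheless. What distinguishes the windows is the number of degrees of freedom needed to extract that information. For a predictor analytic in a strip, the excess score of a wrong window $J$ is asymptotically a constant multiple of
$$\frac{\log n}{\min_{\delta_1\le s\le\delta_2}U_J(s)},$$
where $U_J$ is the Green equilibrium potential of $J$. The denominator has its unique maximum at $J=[\delta_1,\delta_2]$. No jump, smoothness or sign condition on $\beta$ is needed. For the squared exponential covariance, even the leading term of the score is the same for all wrong windows, and the lags appear in the second term. We treat predictors recorded without error; the sparse and noisy predictors allowed by Liu et al. (2019) are not covered.

Section 2 gives the assumptions. Section 3 determines the bias and variance of the fit on an arbitrary window. Section 4 derives the expansion of the cross-validation score. Section 5 proves consistency of the selected lags, and Section 6 contains examples and counterexamples.

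\section{Model}
We take the largest lag under consideration as the unit of time. Subjects $i=1,\dots,n$ have responses at fixed times $t_1,\dots,t_m$. With $X_{ij}(s)=X_i(t_j-s)$ and $\beta_j(s)=\beta(s,t_j)$, the model is
\begin{equation}\label{model}
Y_{ij}=\int_0^1\beta_j(s)X_{ij}(s)\,ds+e_{ij}.
\end{equation}
The $X_i$ are independent, fully observed copies of a centred Gaussian process with continuous covariance. The errors are $N(0,\sigma^2)$ with $\sigma>0$, independent of the predictors and independent between subjects. The $\beta_j\in L^2[0,1]$ are not all zero. The true window $\Delta=[\delta_1,\delta_2]$ is the smallest interval outside which they all vanish almost everywhere. The case $m=1$ is the truncated model with scalar response.

We assume that, for each $j$ and uniformly in $\phi\in L^2[0,1]$,
\begin{equation}\label{cov}
\mathrm{var}\int_0^1\phi X_{ij}\asymp\int_{\mathbb R}\Big|\int_0^1\phi(s)e^{\ii\omega s}ds\Big|^2f(\omega)\,d\omega,
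\end{equation}
where $f$ is of one of three types.
\begin{itemize}
\item[(F)] $f(\omega)=(1+\omega^2)^{-\alpha}$ with $\alpha>1/2$. This finitely smooth type includes the Ornstein--Uhlenbeck and Mat\'ern processes.
\item[(A)] $f$ is even, integrable, locally bounded away from zero, and $\log f(\omega)\sim-2h|\omega|$ at infinity for some $h>0$. This analytic type includes the Cauchy and rational quadratic covariances.
\item[(S)] $f(\omega)=\exp(-\ell^2\omega^2/2)$ with $\ell>0$. This is the squared exponential type.
\end{itemize}
Stationarity is not required, and the estimators do not use $f$. For type (S) only, we use an edge condition, which holds for all piecewise analytic coefficients.
\begin{itemize}
\item[(E)] For each $\delta\in\{\delta_1,\delta_2\}$, some $\beta_j$ does not change sign near $\delta$ and satisfies $\int_{|s-\delta|\le t}|\beta_j|\ge t^p$ for some $p$ and all small $t$.
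\end{itemize}

A window is an interval $J=[a,b]\subset[0,1]$ of length at least $l_0$, where $0<l_0\le|\Delta|$ is fixed. The windows form a compact set $\cJ$ under the larger distance $d(J,J')$ between corresponding endpoints. We write $\|\cdot\|_J$ for the norm of $L^2(J)$. Positive constants $c,C$ may depend on the model but not on $n$, the window or the penalty.

\section{Estimation}
For a window $J$ and a penalty $\lambda>0$, let $\hat\beta_j$ minimize
\begin{equation}\label{ridge}
\frac1n\sum_{i=1}^n\Big(Y_{ij}-\int_J\phi X_{ij}\Big)^2+\lambda\|\phi\|_J^2
\end{equation}
over $\phi\in L^2(J)$. With $\lambda=\rho/n$, this is the basis-free form of the penalized criterion of Liu et al. (2019).

Fix $j$ and omit it where possible. Let $\cH$ be the reproducing kernel Hilbert space of $X_{ij}$ on $[0,1]$, with norm $\|\cdot\|$. By (\ref{cov}), it consists of the restrictions of the functions $u(z)=\int e^{\ii\omega z}\tilde u(\omega)d\omega$ with $\int|\tilde u|^2/f<\infty$, and $\|u\|^2$ is comparable to the smallest such integral. The variance of $\int\phi X$ is the squared norm of the functional $u\mapsto\int\phi u$ on $\cH$.

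Define $\theta\in\cH$ and an operator $A_J$ by $\langle\theta,u\rangle=\int\beta u$ and $\langle A_Ju,u'\rangle=\int_Juu'$. The nonzero eigenvalues $\mu_0\ge\mu_1\ge\cdots$ of $A_J$ are those of the covariance operator $C_J$ on $L^2(J)$. Put $g=(A_J+\lambda)^{-1}\theta$ and $r=\beta-g1_J$. Then
\begin{equation}\label{normal}
\int ru=\lambda\langle g,u\rangle,\qquad u\in\cH,
\end{equation}
so $g1_J$ solves the population version of (\ref{ridge}). The prediction bias and the two usual measures of degrees of freedom are
$$B=\Big(\mathrm{var}\int rX\Big)^{1/2}=\lambda\|g\|,\qquad
N=\sum_l\frac{\mu_l}{\mu_l+\lambda},\qquad D=\sum_l\frac{\mu_l^2}{(\mu_l+\lambda)^2}.$$
If $\beta\ne0$, then $\theta\neq0$ and $B\ge c\min(\lambda,1)$. If $J\supset\Delta$, then $g$ minimizes $\|\beta-u\|_J^2+\lambda\|u\|^2$. Since $\cH$ is dense in $L^2[0,1]$, in that case
\begin{equation}\label{cover}
B^2\le\lambda\inf_{u\in\cH}\big(\|\beta-u\|_{[0,1]}^2+\lambda\|u\|^2\big)=o(\lambda),\qquad\lambda\to0 .
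\end{equation}

We first consider types (A) and (S). Let $q(z)=\sinh(\pi z/2h)$ in type (A) and $q(z)=z$ in type (S). Set
$$\nu_J(s)=\frac{c_J}{\sqrt{|q(s-a)q(s-b)|}},\qquad
w(z)=\exp\int_b^z\frac{\pi c_J\,dy}{\sqrt{q(y-a)q(y-b)}},$$
where $\int_J\nu_J=1$ and the root is positive to the right of $b$.

In type (A), $\log w$ is the Schwarz--Christoffel map of $0<\Im z<h$ onto a rectangle $(0,V_J)\times(0,\pi)$, which defines $V_J$. Thus $w$ maps the strip $|\Im z|<h$, slit along $J$, onto $1<|w|<e^{V_J}$. In type (S), $z=(a+b)/2+e^{-V_J}(w+1/w)$ with $V_J=\log(4/|J|)$. In both types the values on the two sides of $J$ are $w=e^{\pm\ii\vartheta}$, where $\vartheta(s)=\pi\int_s^b\nu_J$. To the right of $J$ we have $w>1$, to the left $w<-1$, and $|w|$ increases with the distance from $J$.

The measure $\nu_J(s)ds$ on $J$ is the equilibrium measure (Saff and Totik 1997). Its potential is
\begin{equation}\label{pot}
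U_J(s)=\int_J\mathcal G(s-y)\nu_J(y)\,dy=V_J-\log|w(s)|,
\end{equation}
where $\mathcal G(x)=\log\coth(\pi|x|/4h)$ is the Green kernel of the strip in type (A), and $\mathcal G(x)=-\log|x|$ in type (S). Define
$$\gamma=\max_{\Delta}\log|w|,\qquad P(J)=\min_\Delta U_J=V_J-\gamma .$$
The function $P$ is continuous on $\cJ$, and is positive in type (A).

We expand functions in $T_l=(w^l+w^{-l})/2$, which is analytic across $J$ and equals $\cos l\vartheta$ on $J$. Bases of this kind go back to Erokhin (1968). Put
$$W_l=e^{lV_J}M_l,\qquad M_l=1\ \text{ in (A)},\qquad M_l=\ell^l\sqrt{l!}\ \text{ in (S)},$$
and $G(z)=\exp(-z^2/2\ell^2)$, with $\ell=1$ in type (A).

\begin{lemma}\label{basis}
Every $u\in\cH$ has an expansion $u=G\sum_{l\ge0}u_lT_l$ on $[0,1]$, and
$$|u_l|\le E_l\|u\|/W_l,\qquad\|GT_l\|\le E_lW_l .$$
Here $E_l$ is independent of $J$, with $\log E_l=o(l)$ in type (A) and $\log E_l=O(\sqrt l)$ in type (S).
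\end{lemma}
\begin{proof}
The function $u/G$ is analytic in the strip, or in the plane. Its Laurent series in $w$ is invariant under $w\mapsto1/w$, because the values on the two sides of $J$ agree. This gives the expansion, with $|u_l|\le2t^{-l}\max_{|w|=t}|u/G|$.

In type (A), the curve $|w|=e^{V_J-\eta}$ lies in a compact subset of the strip that does not depend on $J$. Hence $|u_l|\le C_\eta e^{l\eta}\|u\|/W_l$. The integral defining $w$ continues it to $|\Im z|\le h+\eta$, with $\log|w|\le V_J+C\eta$. Shifting the contour bounds the Fourier transform of $GT_l$ by $C_\eta W_le^{Cl\eta-(h+\eta)|\omega|}$. Therefore $\|GT_l\|\le C_\eta e^{Cl\eta}W_l$, and $\eta>0$ is arbitrarily small.

In type (S), $\|G\sum_p x_pz^p\|^2\asymp\sum_p x_p^2M_p^2$, so $|u/G|\le C\|u\|e^{|z|^2/2\ell^2}$. For large $l$, take $t=e^{V_J}\ell\sqrt l$. Then $|z|\le\ell\sqrt l+2$ on the contour, and Stirling's formula gives the first bound. The polynomial $T_l$ has its zeros in $[0,1]$ and leading coefficient at most $e^{lV_J}$. Thus
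$$\|GT_l\|\le Ce^{lV_J}\sum_{p\le l}\binom lpM_{l-p}\le CW_l\sum_p\frac{(\sqrt l/\ell)^p}{p!}.\qedhere$$
\end{proof}

Let $k=k(J,\lambda)$ be the largest integer with $W_k\le\lambda^{-1/2}$. Put $L_k=1$ in type (A) and $L_k=\log k$ in type (S), so that $\log(W_{k+1}/W_k)\asymp L_k$ for large $k$.

To treat both types together, let $\epsilon$ be a small constant in type (A) and $\epsilon=(\log k)^{-2}$ in type (S). The constants $c,C$ do not depend on $\epsilon$. The symbol $\cE$ denotes a factor at least one, changing from line to line, such that $\log\cE=o(\epsilon^pk)$ for every fixed $p$, uniformly in $J$. Powers of $k$, the $E_l$ with $l\le2k$, and $\cE^{C/\epsilon}$ are all bounded by such factors.

The next lemma says that the edge of the support cannot be hidden by cancellation. It is a uniform variant of classical results on the growth of Laplace transforms (Boas 1954). We state it at $\delta_2$; reflection gives the version at $\delta_1$.

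\begin{lemma}\label{edge}
Let $\beta$ be a $\beta_j$ whose support reaches $\delta_2$, chosen according to (E) in type (S). Fix $\eta>0$ and consider either of the following situations:
\begin{itemize}
\item[(i)] $\delta_2>b$, $\log w(\delta_2)\ge\epsilon^2$, $s_0=b$ and $\psi=1-w/w(\delta_2)$;
\item[(ii)] $a+\eta\le\delta_2\le b-\eta$, $s_0=a$ and $\psi=x+\epsilon x^2$, where $x=\vartheta-\vartheta(\delta_2)$.
\end{itemize}
Put $\Phi(z)=\int_{s_0}^{\delta_2}\beta Ge^{-z\psi}ds$. Every subinterval of $[k,2k]$ of length $\epsilon k$ contains a point $\tau$ with $|\Phi(\tau)|\ge1/\cE$.
\end{lemma}
\begin{proof}
In both situations $\psi$ is continuous and strictly decreasing on $[s_0,\delta_2]$, with $c(\delta_2-s)\le\psi(s)\le C\sqrt{\delta_2-s}$, and $\delta_2-s_0\ge c\epsilon^4$. In type (S), the part of the integral within $\tau^{-2}$ of $\delta_2$ and condition (E) give $|\Phi(\tau)|\ge c\tau^{-2p}-Ce^{-c\tau}$.

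Suppose that the claim fails in type (A). By compactness there are $k_n\to\infty$, convergent windows and a nondegenerate interval $I\subset[1,2]$ such that the corresponding functions satisfy $|\Phi_n|\le\|\beta\|_{L^1}e^{-c_1k_n}$ on $k_nI$, for some $c_1>0$. Also $|\Phi_n|\le\|\beta\|_{L^1}$ on $\Re z\ge0$.

Let $\Omega$ be the harmonic measure of $I$ in the right half-plane slit along $I$. Hopf's lemma gives $\Omega(z)\ge c_2\Re z$ near zero. By the two-constants theorem,
$$|\Phi_n(z)|\le\|\beta\|_{L^1}\exp\{-c_1k_n\Omega(z/k_n)\}.$$
For the limiting window we obtain $|\Phi(z)|\le\|\beta\|_{L^1}e^{-c_1c_2\Re z}$ whenever $\Re z>0$. By the Paley--Wiener theorem, the image of $\beta G\,ds$ under $\psi$ vanishes on $[0,c_1c_2)$. Since $\psi$ is injective, $\beta$ vanishes near $\delta_2$, a contradiction.
\end{proof}

The eigenvalue estimate in the following proof is of the kind obtained by Widom (1964), and the upper bound on the bias reflects the known conditioning of analytic continuation (Trefethen 2020). The main point is the lower bound. It holds for each fixed coefficient and for all small penalties.

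\begin{theorem}\label{bias}
In types (A) and (S), as $\lambda\to0$ and uniformly in $J\in\cJ$, both $D_j$ and $N_j$ equal $k+o(k/L_k)$, and
\begin{equation}\label{logB}
\log\max_jB_j\le-kP(J)-\log M_k+o(k).
\end{equation}
Assume (E) in type (S). Then, for every $\eta>0$, equality holds in (\ref{logB}) uniformly over $d(J,\Delta)\ge\eta$.
\end{theorem}
\begin{proof}
\emph{Degrees of freedom.} We have $|ds/d\vartheta|\asymp\sin\vartheta$. A polynomial of degree $p$ on $[-1,1]$ is bounded by $p+1$ times its $L^2$ norm. Hence
\begin{equation}\label{nik}
\max_{l\le p}|u_l|\le C(p+1)\Big\|G\sum_{l\le p}u_lT_l\Big\|_J .
\end{equation}
Apply the min--max principle to the span of $GT_0,\dots,GT_p$ and to the subspace $u_0=\dots=u_{p-1}=0$. Lemma \ref{basis} and (\ref{nik}) give $\log\mu_p=-2\log W_p+o(p)$. For every fixed $t>0$, it follows that $\mu_l/\lambda\to\infty$ uniformly for $l\le k-tk/L_k$, and that the sum of $\mu_l/\lambda$ over $l\ge k+tk/L_k$ tends to zero. This proves the first assertion.

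\emph{Upper bound.} The ratios $e^{l\gamma}/W_l$ eventually decrease at least geometrically, uniformly in $J$. For $k/2\le p\le2k$ and $y\in\{0,\gamma\}$, Lemma \ref{basis} and (\ref{nik}) therefore give
\begin{equation}\label{split}
\sum_{l>p}|u_l|e^{ly}\le\cE e^{py}\frac{\|u\|}{W_p},\qquad
\max_{l\le p}|u_l|\le\cE\Big(\|u\|_J+\frac{\|u\|}{W_p}\Big).
\end{equation}
Since $|T_l|\le e^{l\gamma}$ on $\Delta$, the choice $p=k$ shows that $|g|\le\cE e^{k\gamma}(\|g\|_J+\sqrt\lambda\|g\|)$ there. By (\ref{normal}), $\|g\|_J^2+\lambda\|g\|^2=\int\beta g$. Consequently
\begin{equation}\label{upper}
\|g\|_J\le\cE e^{k\gamma},\qquad B\le\cE e^{k\gamma}/W_k,
\end{equation}
which proves (\ref{logB}).

For equality it suffices to show that, for some $j$,
\begin{equation}\label{lower}
B\ge e^{k\gamma-C\epsilon kL_k}/(\cE W_k).
\end{equation}
Indeed, $\epsilon L_k\to0$ in type (S), and $\epsilon$ is arbitrarily small in type (A). We may assume $\eta\le|\Delta|/2$, and constants may now depend on $\eta$.

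\emph{Lower bound when $\gamma\ge\epsilon^2$.} By reflection, assume $w(\delta_2)=e^\gamma$. Put $I_l=\int\beta GT_l$, so that $|I_l|\le Ce^{l\gamma}$. Take $\tau\in[(1+2\epsilon)k,(1+3\epsilon)k]$ from Lemma \ref{edge}(i). Summing the exponential series gives
\begin{align*}
2e^{-\tau}\sum_{l\ge0}\frac{\tau^l}{l!}e^{-l\gamma}I_l
&=\int\beta G\big\{e^{-\tau(1-e^{-\gamma}w)}+e^{-\tau(1-e^{-\gamma}/w)}\big\}ds\\
&=\Phi(\tau)+O(e^{-c\epsilon^2k}),
\end{align*}
because $|1/w|\le1$ everywhere and $\Re w\le1$ for $s\le b$. The Poisson weights with $|l-\tau|>\epsilon k$ have total mass $O(e^{-c\epsilon^2k})$. Hence some $l\in[(1+\epsilon)k,(1+4\epsilon)k]$ satisfies $|I_l|\ge e^{l\gamma}/\cE$. On the other hand, $\beta=g1_J+r$, so (\ref{normal}) and (\ref{upper}) give
$$|I_l|\le\|g\|_J+B\|GT_l\|\le\cE e^{l\gamma-\epsilon^3k}+\cE BW_l .$$
The first term is negligible, and (\ref{lower}) follows.

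\emph{Lower bound when $\gamma<\epsilon^2$.} Now $\Delta$ extends beyond $J$ by at most $C\epsilon^2$. For small $\epsilon$, after reflection if necessary, we are in situation (ii) of Lemma \ref{edge}. Write $\vartheta_*=\vartheta(\delta_2)$, which is bounded away from $0$ and $\pi$, and $x=\vartheta-\vartheta_*$. Take $\tau\in[k,2k]$ from that lemma and put $v=\epsilon\tau$. The function
$$F(z)=\int_a^{\delta_2}\beta Ge^{-zx-vx^2}ds$$
is bounded by $C$ on $\Re z\ge0$, and $|F(\tau)|\ge1/\cE$. The segment $-\ii[k,(1+\epsilon)k]$ has harmonic measure at least $c\epsilon$ at $\tau$. By the two-constants theorem, $|F(-\ii\xi)|\ge1/\cE$ for some $\xi\in[k,(1+\epsilon)k]$.

Define the test function
$$\phi=2\sum_{l\in\mathbb Z}\pi_le^{-\ii l\vartheta_*}T_{|l|},\qquad\pi_l=(4\pi v)^{-1/2}e^{-(l-\xi)^2/4v}.$$
By Poisson summation, $\phi$ is the sum of $e^{\ii\xi y-vy^2}$ over $y=\pm\vartheta-\vartheta_*+2\pi p$, $p\in\mathbb Z$. To the left of $J$ we read $\vartheta=\pi-\ii\log|w|$. On $J\cup\Delta$, every term except $y=x$ on $J$ has $|\Re y|\ge c$ and $|\Im y|\le\epsilon^2$. Therefore
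$$\phi=e^{\ii\xi x-vx^2}1_J+O(e^{-c\epsilon k})\ \text{ on }J\cup\Delta,\qquad\Big|\int\beta G\phi\Big|\ge1/\cE .$$

We bound the contributions of $r$ and $g1_J$ separately. Let $p_+=\lceil(1+2\epsilon)k\rceil$ and $p_-=\lfloor(1-\epsilon)k\rfloor$. The integral $\int rGT_l$ is bounded by $\cE BW_{p_+}$ for $l\le p_+$, by (\ref{normal}). It is bounded by $\cE e^{l\gamma}$ for $l>p_+$, by (\ref{upper}). Since $\sum_{|l|>p_+}\pi_le^{|l|\gamma}=O(e^{-c\epsilon k})$,
\begin{equation}\label{rpart}
\Big|\int rG\phi\Big|\le\cE\big(BW_{p_+}+e^{-c\epsilon k}\big).
\end{equation}

Next we show that $\int_JG^2T_l\phi\,ds=O(e^{-c\epsilon k})$ for $0\le l\le p_-$. In the variable $x$, the weight $G^2\,ds/dx$ is analytic and uniformly bounded on a disc $|x|\le2x_0$, with $x_0\le1/4$ independent of $J$. The real points with $|x|>x_0$ contribute $O(e^{-c\epsilon k})$. Replace $[-x_0,x_0]$ by the other three sides of the rectangle of height $x_0$ above it. On those sides,
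$$\big|e^{\ii\xi x-vx^2}\cos l(x+\vartheta_*)\big|\le e^{-\epsilon k\{\Im x-2(\Im x)^2+(\Re x)^2\}}\le e^{-c\epsilon k},$$
as required. Splitting the expansion of $g$ at $p_-$ and using (\ref{split}) and (\ref{upper}), we obtain
\begin{equation}\label{gpart}
\Big|\int_JgG\phi\Big|\le\cE\big(\|g\|/W_{p_-}+e^{-c\epsilon k}\big).
\end{equation}
Finally, $\|g\|=B/\lambda\le\cE BW_k^2$. Adding (\ref{rpart}) and (\ref{gpart}) gives $1\le\cE B(W_{p_+}+W_k^2/W_{p_-})$, which implies (\ref{lower}).
\end{proof}

For type (F) we need only the behaviour of the degrees of freedom. Write $\varrho=\lambda^{1/(2\alpha)}$.

\begin{lemma}\label{finite}
In type (F), $D\asymp N\asymp1/\varrho$ for $\lambda\le1$. For windows $J'\subset J$,
$$0\le D(J)-D(J')\le C\{|J\setminus J'|/\varrho+\log(2/\lambda)\}.$$
If $|J\setminus J'|\ge\eta>0$, then $D(J)-D(J')\ge c_\eta/\varrho$ for small $\lambda$.
\end{lemma}
\begin{proof}
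Here $\cH$ is the Sobolev space $H^\alpha[0,1]$. Let $I$ be a union of at most two intervals, and let $n_I(\mu)$ count the eigenvalues of $A_I$ above $\mu$. Piecewise polynomial approximation on cells of length $t$ has $L^2$ error at most $Ct^\alpha\|u\|$. Thus $n_I(\mu)\le C(1+|I|\mu^{-1/(2\alpha)})$, and $n_I(\mu)=0$ for $\mu\ge C$. Conversely, disjoint translates in $I$ of a smooth bump of width $C\varrho$ span a space of dimension at least $c|I|/\varrho-2$ on which $\|u\|_I^2\ge\lambda\|u\|^2$. These estimates give the first assertion.

Put $I=J\setminus J'$ and $\xi=n_J-n_{J'}\ge0$. Then
\begin{align*}
D(J)-D(J')&=\int_0^\infty\frac{2\lambda\mu}{(\mu+\lambda)^2}\,\frac{\xi(\mu)\,d\mu}{\mu+\lambda},\\
\int_0^\infty\frac{\xi(\mu)\,d\mu}{\mu+\lambda}&=\log\det\{1+(A_{J'}+\lambda)^{-1/2}A_I(A_{J'}+\lambda)^{-1/2}\}.
\end{align*}
The last expression is at most $\log\det(1+A_I/\lambda)$, which gives the upper bound. The bumps lie in the kernel of $A_{J'}$, so it is also at least $c\eta/\varrho$ for small $\lambda$. The range $\mu\notin[\lambda/t,t\lambda]$ contributes at most $C\varrho^{-1}(t^{1/(2\alpha)-1}+t^{-1/(2\alpha)})$ to it. Choose $t$ so that this is below $c\eta/(2\varrho)$. On the remaining range, $2\lambda\mu/(\mu+\lambda)^2$ is bounded below.
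\end{proof}

In all three types, $N\le C(1+D)$ for every window and every $\lambda>0$.

\section{Prediction}
Split the subjects into a fixed number $K\ge2$ of equal folds. Let $\hat Y_{ij}$ be the prediction obtained from (\ref{ridge}) using the $n'=n(K-1)/K$ subjects outside the fold of subject $i$. Define
$$CV(J,\lambda)=\sum_{i,j}(Y_{ij}-\hat Y_{ij})^2,\qquad
R(J,\lambda)=\sum_j\Big(nB_j^2+\frac{K\sigma^2}{K-1}D_j\Big).$$
The term $CV_0=\sum_{i,j}e_{ij}^2$ is common to all candidates.

The candidates form a deterministic grid $\cJ_n\times\Lambda_n$ with at most $\exp(C\sqrt{\log n})$ points. We assume that $\cJ_n\subset\cJ$ contains windows $\Delta_n\supset\Delta$ with $\Delta_n\to\Delta$, and that $\Lambda_n$ contains a value of order $1/n$. A fixed set of values of $\rho=n\lambda$ is allowed. We call $\Lambda_n$ \emph{full} if it contains $2^{-l}$ for all integers $0\le l\le\log^2n$.

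The next lemma is in the tradition of Li (1987), and uses the random design decomposition of Hsu et al. (2014). It requires only a Gaussian predictor with $N\le C(1+D)$ at all penalties. Put $x_n=(\log n)^{2/3}$.

\begin{lemma}\label{cv}
Fix $0<\kappa<1$. With probability tending to one, every candidate satisfies either $\min(R,CV-CV_0)\ge cn^{1-\kappa}$ or
\begin{equation}\label{dev}
|CV-CV_0-R|\le C\big(n^{-\kappa/4}R+\sqrt{x_nR}+x_n\big).
\end{equation}
\end{lemma}
\begin{proof}
Fix a candidate, a fold and $j$. The vectors $Z_i=(C_J+\lambda)^{-1/2}(X_{ij}|_J)$ have a covariance $S$ with $\|S\|\le1$, $\mathrm{tr}\,S=N$ and $\mathrm{tr}\,S^2=D$. Let $\hat S$ be its empirical version on the training set. Put $d_i=\int rX_{ij}$ and $Q=(1+\hat S-S)^{-1}$. The normal equations give, for $y=(C_J+\lambda)^{1/2}(\hat\beta-g)$,
\begin{equation}\label{y}
y=Q\Big(\zeta+\frac1{n'}\sum_iZ_ie_{ij}\Big),\qquad\zeta=\frac1{n'}\sum_i(Z_id_i-\mathbb EZ_id_i).
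\end{equation}
A new subject has prediction error $e+d-\langle y,Z\rangle$. Let $\mathcal L$ be the variance of $d-\langle y,Z\rangle$ given the training set.

Suppose first that $N\le n^{1-\kappa}$, and write $t=n^{-\kappa/4}$. For Gaussian vectors with $\|S\|\le1$, Koltchinskii and Lounici (2017) give $\mathbb E\|\hat S-S\|\le C(\sqrt{N/n}+N/n)$. Also $\mathbb E\|\zeta\|^2\le3NB^2/n'$. Outside an event of probability $O(t)$, therefore, $\|\hat S-S\|\le t$ and $\|\zeta\|\le tB$.

Given the training predictors, $d-\langle y,Z\rangle$ is a Gaussian random element of the Hilbert space spanned by the new predictor. Its mean has norm $B\{1+O(t)\}$. Its covariance has operator norm $O(1/n)$ and trace
$$\frac{\sigma^2}{n'}\mathrm{tr}(SQ\hat SQ)=\frac{\sigma^2}{n'}\{D+O(tN)\}.$$
By Gaussian concentration of the norm, outside probability $2e^{-x_n}$,
\begin{equation}\label{loss}
\sqrt{n\mathcal L}=\{1+O(t)\}\Big(nB^2+\frac{K\sigma^2}{K-1}D\Big)^{1/2}+O(\sqrt{x_n}).
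\end{equation}

If $N>n^{1-\kappa}$, choose $\lambda_1>\lambda$ with $N(\lambda_1)=n^{1-\kappa}$. The conditional covariance of $\hat\beta$ is $\sigma^2\hat C_J(\hat C_J+\lambda)^{-2}/n'$, which decreases with $\lambda$. By Anderson's inequality, $\mathcal L$ stochastically dominates the squared norm of the centred Gaussian element at $\lambda_1$. The preceding calculation then gives $n\mathcal L\ge cn^{1-\kappa}$, with the same exceptional probability.

In either case, given the training set, the fold contributes $\sum_i(\mathcal Lz_i^2+2\sqrt{\mathcal L}\,z_ie_{ij})$ to $CV-CV_0$, where the $z_i$ are independent standard normal variables, independent of the errors. By Bernstein's inequality this equals
$$(n\mathcal L/K)\{1+O(\sqrt{x_n/n})\}+O(\sqrt{n\mathcal Lx_n})$$
outside probability $Ce^{-x_n}$. In particular it is at least $n\mathcal L/(2K)-Cx_n$. Sum over folds and times, and take a union bound over candidates.
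\end{proof}

In type (S), let $k_n$ be the large real solution of $\ell^{2k}\Gamma(k+1)=n$. Then $k_n\sim\log n/\log\log n$.

\begin{theorem}\label{profile}
Assume type (A), or type (S) with (E), and let $\Lambda_n$ be full. For each $\eta>0$, uniformly over $J\in\cJ_n$ with $d(J,\Delta)\ge\eta$,
$$\frac{K-1}{Km\sigma^2}\min_{\lambda\in\Lambda_n}\{CV(J,\lambda)-CV_0\}=
\begin{cases}
\dfrac{\log n}{2P(J)+o_P(1)}&\text{in (A)},\\[3mm]
k_n-\dfrac{\{2P(J)+o_P(1)\}\log n}{(\log\log n)^2}&\text{in (S)}.
\end{cases}$$
The upper bound holds uniformly over all of $\cJ_n$. If $\Lambda_n$ is not full, the lower bound remains valid, and so does the upper bound for $J\supset\Delta$. All these statements also hold for $R$ in place of $CV-CV_0$, with $o(1)$ in place of $o_P(1)$.
\end{theorem}
\begin{proof}
Let $k_n(p)$ be the large solution of $kp+\log M_k=\frac12\log n$. In type (A), $k_n(p)=\log n/(2p)$. In type (S), Stirling's formula gives $k_n(p)=k_n-\{2p+o(1)\}k_n/\log k_n$, uniformly for bounded $p$. Both right-hand sides thus have the form $k_n(P(J)+o_P(1))$.

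We begin with $R$. For the lower bound, only candidates with $R\le\log^2n$ matter. They satisfy $\max_jB_j\le n^{-1/2}\log n$, so $\lambda\le Cn^{-1/2}\log n$ and $\log\log n=o(k)$. Equality in (\ref{logB}) gives
$$k\{P(J)+o(1)\}+\log M_k\ge\tfrac12\log n .$$
Hence $k\ge k_n(P(J)+o(1))$. The same holds for $D_j=k+o(k/L_k)$, which proves the lower bound.

For the upper bound, fix a small $t>0$. A full grid contains a penalty with $k=k_n(P(J)-t)+O(1)$. By (\ref{logB}), $nB_j^2\to0$ for this penalty. Use the estimate of $D_j$ and let $t\to0$. If $J\supset\Delta$, we can instead take $\lambda\asymp1/n$. Then $nB_j^2\to0$ by (\ref{cover}), while $P(J)=V_J$ and $k=k_n(V_J)+O(1)$.

Finally, by Lemma \ref{cv}, $CV-CV_0=R+O((\log n)^{5/6})$ for candidates with $R\le C\log n$. For the other candidates, $CV-CV_0\ge\min(R/2,cn^{1-\kappa})$. Taking $C$ large transfers the expansions to $CV-CV_0$.
\end{proof}

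\section{Selection}
Let $(\hat J,\hat\lambda)$ minimize $CV$ over the grid, and write $\hat J=[\hat\delta_1,\hat\delta_2]$. Liu et al. (2019) choose the penalty by a separate normalized error criterion; here one score selects both the penalty and the window.

Let $R_*$ be the minimum of $R$ over the grid. The window $\Delta_n$ with $\lambda\asymp1/n$ gives $R_*=O(\log n)$ in types (A) and (S), and $R_*=O(n^{1/(2\alpha)})$ in type (F). For small $\kappa$, Lemma \ref{cv} therefore shows that the minimizers of $R$ and of $CV$ both satisfy (\ref{dev}). With probability tending to one,
\begin{equation}\label{oracle}
R(\hat J,\hat\lambda)\le R_*+C\big(n^{-\kappa/4}R_*+\sqrt{x_nR_*}+x_n\big).
\end{equation}
The next two proofs use no other property of the selected pair.

\begin{theorem}\label{main}
Suppose that the predictor is of type (A), with arbitrary square-integrable coefficients, or of type (S), with coefficients satisfying (E). Then
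$$\lim_{n\to\infty}(\hat\delta_1,\hat\delta_2)=(\delta_1,\delta_2)\quad\text{in probability}.$$
If $\cJ_n$ is a fixed finite set containing $\Delta$, then $\hat J=\Delta$ with probability tending to one.
\end{theorem}
\begin{proof}
We use the classical maximin property of the equilibrium measure. By (\ref{pot}) and the symmetry of $\mathcal G$,
$$P(J)\le\int_\Delta U_J\,\nu_\Delta=\int_JU_\Delta\,\nu_J\le V_\Delta=P(\Delta).$$
If $J\not\subset\Delta$, the second inequality is strict, since $U_\Delta<V_\Delta$ outside $\Delta$. If $J\subsetneq\Delta$, the first is strict, since $U_J$ is continuous and not constant on $\Delta$. Thus $\Delta$ is the unique maximizer of $P$.

By compactness, $P(J)\le P(\Delta)-c_\eta$ whenever $d(J,\Delta)\ge\eta$, whereas $P(\Delta_n)\to P(\Delta)$. By Theorem \ref{profile}, all candidates with such a window satisfy
$$R\ge R_*+c_\eta\log n/(\log\log n)^2$$
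for large $n$. The remainder in (\ref{oracle}) is only $O((\log n)^{5/6})$.
\end{proof}

For finitely smooth predictors, we allow either arbitrary coefficients with a cap on the penalty, or unrestricted tuning with coefficients that jump at the lags. Fixed sets of values of $\rho=n\lambda$ satisfy the cap.

\begin{theorem}\label{rough}
In type (F), $\hat J\to\Delta$ in probability under either of the following conditions.
\begin{itemize}
\item[(i)] $\max\Lambda_n=O(n^{-2\alpha/(2\alpha+1)})$.
\item[(ii)] $\Lambda_n$ is full, and $\cJ_n$ consists of all windows with endpoints on a grid whose mesh tends to zero. The predictor is stationary, with a positive continuous spectral density $f_X$ such that $|\omega|^{2\alpha}f_X(\omega)$ has a positive finite limit. The $\beta_j$ have bounded variation, and at each lag some $\beta_j$ has a nonzero limit from inside $\Delta$.
\end{itemize}
\end{theorem}
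\begin{proof}
Since $R\ge c\{n\min(\lambda,1)^2+1/\varrho\}$, the minimum $R_*$ grows at least like a power of $n$. By (\ref{oracle}), it suffices to consider deterministic candidates with $R(J_n,\lambda_n)\le\{1+o(1)\}R_*$ and $J_n\to J=[a,b]$, and to show that $J=\Delta$. Along such a sequence, $B_j\to0$ and $\lambda_n\to0$.

For a smooth $u$ vanishing near $J$, (\ref{normal}) gives $|\int\beta_ju|\le B_j\|u\|\to0$. Hence $J\supset\Delta$. Suppose that $J\ne\Delta$, say $b>\delta_2$.

Under (i), apply Lemma \ref{finite} to $J_n\subset J_n\cup\Delta_n$ and to $\Delta_n\subset J_n\cup\Delta_n$. At the penalty $\lambda_n$, it gives $D_j(J_n)-D_j(\Delta_n)\ge c/\varrho$. By (\ref{cover}) and the cap, the bias on $\Delta_n$ satisfies $nB_j^2=o(n\lambda_n)=o(1/\varrho)$. Thus $R(\Delta_n,\lambda_n)\le C/\varrho$ and $R(J_n,\lambda_n)\ge(1+c)R(\Delta_n,\lambda_n)$, a contradiction.

Under (ii), we use the reproducing kernel space of the process on $\mathbb R$, which changes neither $B$ nor $D$. Bounded variation and Fourier truncation in (\ref{cover}) give $B_j^2\le C\lambda\varrho$ on $\Delta_n$. Hence $R_*\le Cn^{1/(2\alpha+2)}$.

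Choose $\phi_0\in C_c^\infty(\mathbb R)$ with vanishing moments up to order $\lceil\alpha\rceil$ and $\int_{-\infty}^0\phi_0\ne0$. Put $\phi(s)=\phi_0((s-\delta_2)/\varrho)$. For a coefficient that jumps at $\delta_2$, the fit on $J_n$ satisfies
$$c\varrho\le\Big|\int\beta\phi\Big|\le CB\|\phi\|_{H^\alpha}+C\|g\|\,\|\phi\|_{H^{-\alpha}}\le CB\varrho^{1/2-\alpha}.$$
So $B^2\ge c\varrho^{2\alpha+1}$, and $\|g\|\to\infty$ for this coefficient. Comparison with the bound on $R_*$ gives $\varrho\le Cn^{-1/(2\alpha+2)}$, and therefore $R(J_n,\lambda_n)\le C/\varrho$.

Obtain $J_n'\in\cJ_n$ by moving the right endpoint of $J_n$ to a grid point tending to $(\delta_2+b)/2$. By Lemma \ref{finite}, this lowers each $D_j$ by at least $c/\varrho$. We reach a contradiction once we show that it increases $\sum_jB_j^2$ by a factor of at most $1+o(1)$.

Take $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$, equal to one on $\Delta$ and to zero on $J_n\setminus J_n'$ for large $n$. Under the Fourier isometry of $\cH$ with $L^2$, multiplication by $\chi$ differs from a self-adjoint contraction by an operator with kernel proportional to
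$$\hat\chi(\omega-\omega')\big[\{f_X(\omega')/f_X(\omega)\}^{1/2}-1\big].$$
The bracket is $O((1+|\omega-\omega'|)^\alpha)$ and tends to zero as $|\omega|\to\infty$ with $\omega-\omega'$ bounded. By Schur's test this operator is a norm limit of Hilbert--Schmidt operators, so it is compact. In particular, $\chi-\chi^*$ is compact on $\cH$. By (\ref{normal}), the solution $g'$ for $J_n'$ is
$$g'=\chi g-\lambda_n(A_{J_n'}+\lambda_n)^{-1}(\chi-\chi^*)g .$$

Pass to a subsequence along which, for each $j$, $\|g\|$ is bounded or tends to infinity. In the first case $\|g'\|$ is bounded. In the second, any weak limit of $g/\|g\|$ vanishes on $J$, because $A_{J_n}g=\theta-\lambda_ng$. By (\ref{normal}) it is also orthogonal to $C_c^\infty(\mathbb R\setminus J)$, which is dense among the functions in $H^\alpha(\mathbb R)$ vanishing on $J$. Thus $g/\|g\|\to0$ weakly, and compactness gives $\|g'\|\le\{1+o(1)\}\|g\|$. The second case occurs for at least one $j$, which proves the required bound.
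\end{proof}

Now let (\ref{model}) contain a sum of finitely many terms with independent predictors. Each has its own window and penalty. The coefficients are fitted jointly, and $CV$ is minimized over the product of the grids. A rough predictor contributes fluctuations of polynomial order to the score, while the lags of an analytic predictor affect it only at logarithmic order. These lags are still recovered.

\begin{theorem}
Suppose that each predictor, with its coefficients and grids, satisfies the assumptions of Theorem \ref{main} or Theorem \ref{rough}. For any predictor of type (F) with $\alpha\le1$, suppose also that its grid contains a penalty of order $n^{-2\alpha/(2\alpha+1)}$. Then all the selected lags are consistent.
\end{theorem}
\begin{proof}
After rescaling by the penalties, the joint fit is a ridge fit with one Gaussian predictor, so Lemma \ref{cv} applies. Its risk $R$ is the sum of the individual risks. By (\ref{cover}), $R_*\le n^{1/2-\kappa}$ for some $\kappa>0$ and large $n$. We may therefore restrict attention to candidates with $R\le Cn^{1/2-\kappa}$.

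Let block 1 be one predictor and block 2 all the others. Let $CV_l$, $R_l$ and $y_l^0$ refer to the fit of block $l$ alone, with the true contribution of the other block removed from the response. Put $\bar R_l=1+R_l$. We write $\lesssim$ for a bound that holds up to an arbitrarily small power of $n$, simultaneously for these candidates, with probability tending to one. Since there are $n^{o(1)}$ candidates, Markov's inequality turns moment bounds into bounds of this kind.

The joint normal equations give
$$y_1-y_1^0=Q_1\Big[\frac1{n'}\sum_iZ_{1i}\{d_{2i}-\langle y_2^0,Z_{2i}\rangle\}-\hat S_{12}(y_2-y_2^0)\Big],$$
and the same equation with the blocks exchanged. Here $\|Q_l\|\le2$ and $\|\hat S_{12}\|=o(1)$. The terms in braces are independent of the first predictor, and by (\ref{y}) their empirical mean square is $\lesssim\bar R_2/n$. Since $N_l\le C\bar R_l$, we obtain
$$\|y_1-y_1^0\|+\|y_2-y_2^0\|\lesssim(\bar R_1\bar R_2)^{1/2}/n .$$

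The joint prediction error of a new subject is therefore $e+e_1+e_2+e_3$, where $e+e_l$ is the error of the separate fit for $l=1,2$. Given the training set, $e,e_1,e_2$ are independent and centred, with $\mathrm{var}\,e_l\lesssim\bar R_l/n$. The term $e_3$ is independent of $e$, with variance $\lesssim\bar R_1\bar R_2/n^2$. Sum the squares over the validation subjects. The products $e_1e_2$ and $ee_3$ are centred, and the remaining terms involving $e_3$ are bounded by the Cauchy--Schwarz inequality. This gives
$$|CV-CV_1-CV_2+CV_0|\lesssim\{\bar R_1\bar R_2(\bar R_1+\bar R_2)/n\}^{1/2}\le Cn^{-\kappa}\bar R_1^{1/2}.$$

Compare the selected candidate with the one in which block 1 is replaced by the minimizer of $R_1$. The term $CV_2$ cancels. Lemma \ref{cv} for $CV_1$ then gives (\ref{oracle}) for the first predictor, and the proof of Theorem \ref{main} or \ref{rough} applies.
\end{proof}

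\section{Examples}
\emph{The squared exponential covariance.} Here $P(J)=\log(4/|J|)$ if $J\supset\Delta$. Otherwise
$$P(J)=\log4-2\log\big(\sqrt{|s-a|}+\sqrt{|s-b|}\big),$$
where $s$ is the point of $\Delta$ farthest from $J$. For $\Delta=[0.1,0.4]$, the windows $[0.1,0.3]$, $[0.1,0.4]$ and $[0.1,0.5]$ have $P\approx1.68$, $2.59$ and $2.30$. Shortening the true window by a small amount $t$ lowers $P$ by order $\sqrt t$, while lengthening it lowers $P$ by order $t$.

These three windows are the ones compared in the simulation of Liu et al. (2019), where the true one is chosen in 65 of 100 runs. The predictors there have ranks two and one. On any window, some coefficient reproduces the two integrals, or the one integral, that determine the response. The lags are thus not identifiable among square-integrable coefficients in that design.

\emph{Penalizing the length.} One might try to guard against overfitting by minimizing $CV+p_n|J|$. In types (A) and (S) with a full grid, the upper bound in Theorem \ref{profile} and Lemma \ref{cv} give $\min_\lambda CV-CV_0=O_P(\log n)$ uniformly over all windows. If $p_n/\log n\to\infty$, the selected length is therefore the shortest available length plus $o_P(1)$, whatever the true lags. Such a penalty makes a consistent procedure inconsistent.

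\emph{Identifiability is not enough.} Let $m=1$. On the lag interval, let the predictor be the sum of a type (A) process and an independent Brownian bridge on $[0.4,0.6]$, extended by zero. The covariance is injective, so the lags are identifiable. Let $\beta$ be the indicator of $[0.1,0.3]\cup[0.7,0.9]$. Compare the true window $[0.1,0.9]$ with $[0.1,0.3]$, using a full grid of penalties.

The bridge affects neither the response nor the short window, so that window has $\min_\lambda R=O(\log n)$. On the true window the eigenvalues are of order $l^{-2}$, and
$$R\ge c\{n\min(\lambda,1)^2+\lambda^{-1/2}\}\ge cn^{1/5}.$$
By Lemma \ref{cv}, cross-validation selects the wrong window with probability tending to one. Hence assumption (\ref{cov}), which makes the predictor equally smooth at all lags, cannot be replaced by injectivity of the covariance.

\end{document}
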